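# Privacy Amplification by Buffered Asynchronous Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedBuff trains $M$ clients concurrently and updates the model after every $K\ll M$ uploads. It obtains differential privacy from tree aggregation, whose standard analysis charges each of $N$ clients for about $\log_2(N/K)$ levels of the tree. We ask whether a small buffer really costs this much privacy when client delays are random. The answer changes at a sharp noise level, $\sigma_c=\sqrt{2/\ln 2}\approx1.699$ times the clipping norm. Above $\sigma_c$, unmodified FedBuff pays for only $\log_2(N/M)$ levels, plus a term independent of $K$, $M$, $N$ and the dimension. This level count is asymptotically exact. At or below $\sigma_c$, the privacy loss diverges with $M/K$. The results allow arbitrary clipped, adaptively computed updates. Our method also removes the $\sqrt{\log\log(1/\delta)}$ factor and the restrictions tying $\delta$ to $N$ from the known bound for the uniformly shuffled tree mechanism.

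## 1 Introduction

In cross-device federated learning (FL), many devices train a shared model and report back at unpredictable times. FedBuff (Nguyen et al., 2022) collects their updates in a buffer and takes a server step whenever the buffer holds $K$ of them. Its authors recommend $K=10$, even at concurrency $M=1000$. Because the server cannot choose who contributes to a step, they set aside amplification by sampling and use DP-FTRL (Kairouz et al., 2021). Its privacy bound grows with the number of server steps, so the small buffer appears to cost privacy.

Yet a client's random delay spreads its update over roughly $M/K$ possible buffers. Does this uncertainty pay for the extra steps? Answering the question involves two challenges.

**Challenge 1: Local randomness.** Delays mix only clients that train at about the same time, and later updates depend on earlier outputs. Moving one upload also pushes others across buffer boundaries. The buffers are therefore neither a uniform shuffle nor an independent allocation.

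**Challenge 2: Repeated leakage.** An update enters one node at every level of the tree. Each level reveals something about its position, which uses up the uncertainty that should protect it at the other levels.

**Our approach.** We find a crowd of clients whose updates are already fixed and whose upload order is exactly uniform. Exchanging the protected client with one member of this crowd turns the likelihood ratio into a branching random walk martingale.

**Contributions.** Let $\sigma$ be the noise per tree node, in units of the clipping norm.

- For fixed $N/M\ge4$, we prove that the privacy loss is bounded uniformly in $M/K$ if and only if $\sigma>\sigma_c$ (Theorems 1 and 2).
- We determine the least noise needed for $(\varepsilon,\delta)$-privacy as $N/M\to\infty$, including its leading constant. It is that of synchronous DP-FTRL with $M$ clients per round, for every $K\le M$ (Corollary 1).
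- We prove a Rényi bound suited to very small $\delta$ (Theorem 3). For the uniformly shuffled tree it gives $\sigma=O(\sqrt{\ln(1/\delta)}/\varepsilon)$, improving on Choquette-Choo et al. (2024a).

## 2 Background

**Tree aggregation.** Let $N=K2^h$, and number the uploads by their *position* in order of arrival. For $0\le l\le h$, the *nodes* of level $l$ are the integer intervals $(jK2^l,(j+1)K2^l]$. The leaves are the buffers. Updates are clipped to the unit ball of $\mathbb R^d$. When a node $u\subseteq[1,N]$ is complete, the aggregator releases
$$Y_u=\sum_{t\in u}(\text{update at position }t)+\sigma G_u,$$
where the $G_u$ are independent standard Gaussian vectors.

**Differential privacy.** Two datasets are adjacent if they differ in the data of one client, the *target*. We write $\Delta$ for the bound on the change in its clipped update. Thus $\Delta=2$ for replacement, and $\Delta=1$ for the *zero-out* adjacency used to analyze DP-FTRL, in which the update becomes $0$.

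**Definition 1.** A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on adjacent datasets satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$.

Let $\delta_G(\varepsilon;\mu)$ be the least such $\delta$ for the pair $\mathcal N(\mu,1)$, $\mathcal N(0,1)$. It is continuous and strictly increasing in $\mu$. For any fixed schedule, tree aggregation is at least as private as this pair with
$$\mu=\Delta\sqrt{h+1}/\sigma. \tag{1}$$

The Rényi divergence is $D_\alpha(P\|P')=\frac1{\alpha-1}\ln\int P^\alpha P'^{\,1-\alpha}$. Besides composition and post-processing, we use three standard facts (see Mironov, 2017).

- **(F1)** Gaussians with covariance $\sigma^2I$ and means $x,x'$ have $D_\alpha=\alpha\|x-x'\|^2/(2\sigma^2)$.
- **(F2)** A bound $D_\alpha\le\rho$ implies $(\rho+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-DP.
- **(F3)** We may *reveal* side information whose law is the same under both datasets. Then $D_\alpha$ is at most the largest conditional divergence. Conditional $(\varepsilon,\delta)$-DP outside a set of side information of probability $\delta'$ implies $(\varepsilon,\delta+\delta')$-DP.

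## 3 FedBuff as a Local Shuffler

We use a stationary version of the constant-rate arrival model simulated by Nguyen et al. Client $i\in\mathbb Z$ downloads the current model at time $i/M$ and uploads once, after a delay $U_i$ of mean $1$. The mean concurrency is $M$. Position $1$ is the first upload after time $0$, and only positions $1,\dots,N$ are used. The current model may be any function of the nodes released so far, and local training is arbitrary.

The observer sees all released nodes, knows every other client's data, and knows when each client downloads. It may also see the set of upload times. It does not see who sent each upload.

Appendix A reduces this process to the following non-adaptive experiment. Here nodes are defined for all $j\in\mathbb Z$, which only gives the observer more information.

**Definition 2.** A *crowd experiment* consists of a finite set $S$ of positions and $|S|-1$ clients with fixed vectors in the unit ball. For $\|v\|\le1$, assign these clients and a target with vector $v$ to $S$ by a uniform bijection, and put $0$ at all other positions. Then $P_v$ denotes the law of $(Y_u)$ over the nodes that meet $S$.

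## 4 Privacy Analysis

**Notation.** Throughout, $K\le M\le N$, $H=\log_2(N/M)$ and $\sigma_c=\sqrt{2/\ln2}$.

**Assumption 1.** (Independent delays) The $U_i$ are i.i.d. with mean $1$, and independent of the data and all other randomness.

**Assumption 2.** (Regular density) Their density $\psi$ is bounded, and $\psi\ge\psi_0>0$ on some interval $[u_0,u_0+2\ell]$ with $0<\ell\le1$.

**Remark.** The half-normal, exponential and uniform laws used by Nguyen et al. all qualify. No bound on staleness is needed.

**Theorem 1.** *Fix $\sigma_1>\sigma_c$. There is a constant $C$, depending only on $\sigma_1$ and $\psi$, such that for all $\sigma\ge\sigma_1$, $\varepsilon\ge0$ and $0<\delta\le\frac12$, FedBuff is*
$$\Big(\varepsilon+\frac{C\ln(1/\delta)}{\sigma},\ \ \delta_G\Big(\varepsilon;\frac{\Delta\sqrt H}{\sigma}\Big)+\delta\Big)\text{-DP}.$$

The proof is in Appendix B. The next result, proved in Appendix C, shows that neither $\sigma_c$ nor $H$ can be improved.

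**Theorem 2.** *Suppose FedBuff is $(\varepsilon,\delta)$-DP under zero-out adjacency, even just for $d=1$ and linear losses.*

*(a) If $\sigma\le\sigma_c$, $\delta\le0.1$, $M\ge6$ and $N\ge4M$, then with $m=\lceil\log_2(M/K)\rceil+3$,*
$$\varepsilon\ge\frac{\ln2}{4}\Big[\Big(\frac{\sigma_c^2}{\sigma^2}-1\Big)m+\sigma\sqrt m\Big]-\ln\big(10(m+1)\big).$$

*(b) For every $\sigma>0$ and $1\le r\le N/M$, we have $\delta\ge\delta_G\big(\varepsilon;\sqrt{H-\log_2r}/\sigma\big)-3/r$.*

**Corollary 1.** *Fix $\varepsilon>0$ and $\delta\in(0,1)$, and define $\mu_*$ by $\delta_G(\varepsilon;\mu_*)=\delta$. As $N/M\to\infty$, the least noise that makes FedBuff $(\varepsilon,\delta)$-DP under zero-out adjacency is*
$$\sigma_*=(1+o(1))\,\frac{\sqrt{\log_2(N/M)}}{\mu_*},$$
*uniformly over $K\le M$.*

The remainder in Theorem 1 is large when $\delta$ is tiny. A different argument, in Appendix D, covers that regime.

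**Theorem 3.** *Let $1\le n\le N$ and $4\le\alpha\le\sigma^2/576$. In every crowd experiment with $|S|\ge n$ and $\|a-b\|\le\Delta$,*
$$D_\alpha(P_a\|P_b)\le\frac{\alpha}{2\sigma^2}\Big[\Big(\Delta^2+\frac{2304\,\alpha}{\sigma^2}\Big)\Big(\log_2\frac Nn+4\Big)+76\Big].$$

**Corollary 2.** *Let $0<\varepsilon\le1$ and $0<\delta\le0.1$. For half-normal, exponential or uniform$[0,2]$ delays, FedBuff is $(\varepsilon,\delta)$-DP whenever*
$$\sigma^2\ge\frac{2\ln(2/\delta)+\varepsilon}{\varepsilon^2}\Big(\Delta^2H+C\ln\ln\frac1\delta\Big),$$
*where $C$ is absolute. For the non-adaptive tree mechanism on uniformly shuffled inputs, the last factor can be replaced by an absolute constant.*

These results have three consequences.

**Effect of the buffer size.** Accounting by (1) requires noise $\sqrt{\log_2(N/K)+1}/\mu_*$. Corollary 1 replaces the buffer size by the concurrency. For example, with $K$ fixed and $N=M^{3/2}$, the required variance falls by a factor tending to $3$.

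**Origin of the threshold.** Suppose all other clients send $-1$ and the target sends $+1$. Each level gives $2/\sigma^2$ nats of evidence about the target's path and adds $\ln2$ nats of uncertainty. These balance at $\sigma_c$.

**Effect of heterogeneous data.** Theorem 1 shows that no other dataset has a higher threshold. Exchanging the target $v$ with a client $y$ leaves signals on two paths. After a suitable centering these are $v-y$ and $v+y$, and
$$\|v-y\|^2+\|v+y\|^2=2\|v\|^2+2\|y\|^2\le4. \tag{2}$$
The two paths together carry no more signal than the single path in the example.

## 5 Practical Considerations

**Trust.** The amplification protects against recipients of the models, and against a server that cannot link uploads to senders. If the observer can make this link or predict the delays, the guarantee falls back to (1).

**Scope.** We analyze single participation without staleness scaling. Literal removal of a client shifts all later buffers and requires other techniques (Andersson et al., 2026; Chan et al., 2026). A small buffer also still increases the number of noisy nodes in each prefix sum.

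**Constants.** Our remainder terms are not optimized. We claim no numerical gain at $M/K=100$, and we report no experiments.

## 6 Related Work

**Amplification for correlated noise.** The closest result is Theorem 5.1 of Choquette-Choo et al. (2024a), for the non-adaptive, uniformly shuffled tree. It gives $\varepsilon=O(\sqrt{\log(1/\delta)\log\log(1/\delta)}/\sigma)$ when $\sigma=\Omega(\sqrt{\log(1/\delta)\log\log(1/\delta)})$ and $2^{-\Omega(N)}\le\delta\le1/N$. Corollary 2 improves this bound, and Theorem 1 reaches constant noise. Analyses of independent allocation (Choquette-Choo et al., 2024b; Feldman and Shenfeld, 2025) can subtract the other clients' contributions, which fixed-size buffers do not allow.

**Shuffling and random timing.** Deliberately randomized timing is used by Balle et al. (2020), Ghazi et al. (2023) and Talwar et al. (2023). Our crowd construction applies the clone decomposition of Feldman et al. (2021) to upload times. Reducing a shuffle to one exchange follows Erlingsson et al. (2019). The dataset in Theorem 2(a) is the one Chua et al. (2024) use for shuffled DP-SGD.

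**Branching random walks.** The fractional moment method goes back to Kahane and Peyrière (1976). Arias-Castro et al. (2008) found the threshold $\sqrt{2\ln2}$ for detecting one path in a binary tree of pure noise. Our contribution is to show that the corresponding threshold governs privacy among arbitrary shuffled vectors, and that FedBuff's delays suffice to attain it.

## 7 Conclusions

With independent hidden delays and noise above $\sqrt{2/\ln2}$, FedBuff's privacy is governed by its concurrency, whatever its buffer size. At or below that level, shrinking the buffer has an unbounded privacy cost. Tight numerical accounting, staleness scaling and repeated participation remain open.

# Appendix

## A Relationship Between Concurrency and Crowd Size

Divide the delay axis into slots $[k\ell,(k+1)\ell)$. For $A\ge1/\ell$, call a slot *good* if the conditional density of $U$ on it is at most $A$. Let $\delta_A$ be the probability that $U$ falls in a slot that is not good.

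Such a slot has mass at most $\|\psi\|_\infty/A$. Splitting at $U=\sqrt A$ and using Markov's inequality gives $\delta_A=O(A^{-1/2})$.

For the three laws in Corollary 2, take $\ell=1$. The exponential and uniform laws have $\delta_2=0$. The half-normal law has conditional density $O(k+1)$ on slot $k$, so $\delta_A\le e^{-cA^2}$ for large $A$.

**Lemma 1.** *Let $n=\psi_0\ell M/(4A)\ge1$ and $W=3\ell M$. There is side information, with the same law under both datasets, for which the following holds outside an event of probability $\delta_A+2e^{-n/4}$. The two conditional views are a common post-processing of the laws $P_a,P_b$ of a crowd experiment in which $\|a-b\|\le\Delta$, $|S|\ge n$, and $S$ lies within $W$ consecutive positions.*

*Proof.* Since $2\ell\psi_0\le1$, we have $\psi_0/A\le1$. Hence $n\le M$ and $\ell M\ge4$.

Reveal the target's slot and suppose it is good. Its upload time then has a density $\varphi\le A$ on an interval $I=[t_0,t_0+\ell)$.

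At least $\ell M-2\ge\ell M/2$ other clients download during $(t_0-u_0-\ell,\,t_0-u_0]$. On $I$, each has upload density at least $\psi_0\ge(\psi_0/A)\varphi$. We can therefore mark each independently with probability $\psi_0/A$, drawing its upload time from $\varphi$ if it is marked and from the residual law otherwise. The crowd consists of the target and the marked clients.

The expected number of marks is at least $2n$. The expected number of non-target uploads in $I$ is at most $\ell M+1$. By two Chernoff bounds, except with probability $2e^{-n/4}$, there are at least $n$ marks and at most $2(\ell M+1)+1\le W$ uploads in $I$.

Now reveal:

- the members of the crowd and their unordered upload times;
- every other client's upload time, and all local random seeds;
- the noise of every node completed before $t_0$.

This determines the crowd's positions $S$. Its assignment to $S$ is uniform, because its upload times were i.i.d.

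The two executions agree up to $t_0$, and every crowd member has downloaded by then. The crowd's updates are therefore fixed, and only the target's differs between the datasets.

Finally, take the output of this crowd experiment, and draw fresh noise for the unrevealed nodes that miss $S$. Process the nodes in $[1,N]$ in order of completion, adding the updates of clients outside the crowd. Each such update is determined by earlier nodes, the side information and non-target data. This reconstructs the view by the same rule for both datasets. ∎

## B Proof of Theorem 1

We begin with a lemma showing that one moment above the first controls both tails of a likelihood ratio. It uses two known results for a standard Gaussian vector $g$.

- **Nelson (1973).** For $p>1$ and $0<t\le1$, the operator $T_tF(x)=\mathbb EF(tx+\sqrt{1-t^2}\,g)$ satisfies $\|T_tF\|_{1+(p-1)/t^2}\le\|F\|_p$ in Gaussian measure.
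- **Chen (2023, Theorem 1).** If $F$ is convex and $\mathbb Ee^{\beta F(g)}<\infty$ for all $\beta>0$, then $\beta\mapsto\beta^{-1}\ln\mathbb Ee^{\beta F(g)}$, extended continuously at $0$, is convex on $\mathbb R$.

For a finite mixture $P=\sum_jq_j\mathcal N(s_j,\sigma^2I)$, put
$$L_\sigma(g)=\sum_jq_j\exp\Big(\frac{\langle s_j,g\rangle}\sigma-\frac{\|s_j\|^2}{2\sigma^2}\Big).$$

**Lemma 2.** *Let $P,P'$ be two such mixtures, with corresponding functions $L,L'$. Let $p>1$, $\sigma\ge\sigma_1>0$ and $\omega=(p-1)\sigma^2/\sigma_1^2$. For $1<\alpha\le1+\omega/2$,*
$$D_\alpha(P\|P')\le\frac{2\alpha}{\omega}\ln\big(\|L_{\sigma_1}\|_p\,\|L'_{\sigma_1}\|_p\big).$$

*Proof.* Since $L_\sigma=T_{\sigma_1/\sigma}L_{\sigma_1}$, we have $\|L_\sigma\|_{1+\omega}\le\|L_{\sigma_1}\|_p$.

The function $\ln L_\sigma$ is convex and Lipschitz, so $\Phi(\beta)=\beta^{-1}\ln\mathbb EL_\sigma^\beta$ is convex. As $\Phi(1)=0$, the ratio $\Phi(\beta)/(\beta-1)$ is nondecreasing. Consequently
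$$\ln\mathbb EL_\sigma^\beta\le\frac{\beta(\beta-1)}{\omega}\ln\|L_{\sigma_1}\|_p\qquad\text{for }\beta<0\text{ and for }1<\beta\le1+\omega.$$
The same holds for $L'$. Substitute these bounds into Hölder's inequality,
$$\mathbb E\big[L_\sigma^\alpha(L'_\sigma)^{1-\alpha}\big]\le\big(\mathbb EL_\sigma^{2\alpha-1}\big)^{\frac\alpha{2\alpha-1}}\big(\mathbb E(L'_\sigma)^{1-2\alpha}\big)^{\frac{\alpha-1}{2\alpha-1}}.\qquad∎$$

We now prove the theorem. Implicit constants depend only on $\sigma_1$ and $\psi$. Choose $p\in(1,2]$ with $p<\sigma_1^2/\sigma_c^2$, and set
$$\theta=\frac{p(p-1)}{2\sigma_1^2},\qquad\gamma=\frac{(p-1)\ln2-4\theta}{p}>0.$$
Take $A=O(\delta^{-2})$ with $\delta_A\le\delta$. Let $n,W$ be as in Lemma 1, and put $\kappa=\delta n/(8W)$. Both $M/n$ and $1/\kappa$ are at most $\delta^{-O(1)}$.

If $n<4\ln(1/\delta)$ or $K\ge\kappa n/2$, then $h+1\le H+O(\ln(1/\delta))$. In that case (1) and Step 4 below give the claim. Assume otherwise, and pass to the crowd experiment at a cost of $3\delta$.

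**Step 1: Locating the target.** Let $B\in(n/2,n]$ be a node size, and call nodes of this size *blocks*. At most $W/B+2\le4W/n$ blocks meet $S$.

In each such block, take the smallest node $w$ that contains all its crowd positions. If $w$ is a leaf, these positions form one *cell*. Otherwise the two children of $w$ split them into two nonempty cells.

Reveal the target's cell $S_1$. The probability that it has fewer than $\kappa B$ positions is at most $(8W/n)\kappa B/n\le\delta$. So assume $k:=|S_1|\ge\kappa B>K$. Then $w$ is not a leaf. Let $w_1$ be its child containing $S_1$, and fix a crowd position $z$ in the other child $w_2$.

**Step 2: One exchange.** Remove the target and move the client at $z$ into its place. Reveal the resulting arrangement on $S\setminus\{z\}$, and write $y_j$ for its vector at position $j$.

Original arrangements correspond bijectively to pairs consisting of this arrangement and the target's position $J\in S_1$. The two are therefore uniform and independent.

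Subtract the revealed sums from the output. Given $J$, the remaining means are:

| Node $u$ | Mean |
|---|---|
| $u\supseteq w$ | $v$ |
| $z\in u\subseteq w_2$ | $y_J$ |
| $u\subseteq w_1$ | $(v-y_J)\mathbf 1\{J\in u\}$ |
| any other | $0$ |

The first row is an independent Gaussian mechanism. Since $|w|\ge2\kappa B>\kappa n$, it has at most $H+O(\ln(1/\delta))$ nodes.

The second row has the same law for $v=a$ and $v=b$, so we reveal it. Let $q$ be the resulting posterior of $J$. The third row is then a Gaussian mixture with weights $q$. Let $L^v$ be its function $L_{\sigma_1}$.

**Step 3: A moment bound independent of depth.** We claim that
$$\mathbb E\|L^v\|_p\le1+\frac{8}{\gamma\sqrt\kappa}, \tag{3}$$
where the expectation is over the revealed arrangement and the second row. Condition on the set of clients that the arrangement places on $S_1$. Their order is still uniform.

Let $\mathbb Q$ be the reference law under which the second-row nodes are i.i.d. $\mathcal N(-v,\sigma^2I)$, independently of this order. Let $R_j$ be the density of the second row given $J=j$, relative to $\mathbb Q$. That row has at most $\log_2B$ nodes, so
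$$\mathbb E_{\mathbb Q}R_j=1,\qquad\mathbb E_{\mathbb Q}R_j^p\le\exp\big(\theta\|v+y_j\|^2\log_2B\big).$$

Give node $u$ the depth $\log_2(B/|u|)$. Nodes inside $w_1$ have depths between $1$ and $\log_2B$. For independent standard Gaussians $g_u$, define
$$\xi_{u,j}=\exp\Big(\frac{\langle v-y_j,g_u\rangle}{\sigma_1}-\frac{\|v-y_j\|^2}{2\sigma_1^2}\Big),\qquad Z_r=\frac1k\sum_{j\in S_1}R_j\prod_{\substack{j\in u\subseteq w_1\\ \mathrm{depth}(u)\le r}}\xi_{u,j}.$$
The true density of the second row is $Z_0$, and the last $Z_r$ equals $Z_0L^v$. With norms taken over the $g_u$ only,
$$\mathbb E\|L^v\|_p\le1+\sum_{r\ge1}\mathbb E_{\mathbb Q}\|Z_r-Z_{r-1}\|_p. \tag{4}$$

Fix a depth $r$ that occurs in $w_1$; the other increments vanish. Write $Z_r=\sum_uX_u$ by grouping the terms according to their node of depth $r$. Given the shallower Gaussians, the $X_u$ are independent and nonnegative, and their conditional means $\bar X_u$ sum to $Z_{r-1}$.

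The von Bahr–Esseen (1965) inequality states that $\mathbb E|\sum_iV_i|^p\le2\sum_i\mathbb E|V_i|^p$ for independent centered variables and $1\le p\le2$. Combine it with $|X_u-\bar X_u|^p\le X_u^p+\bar X_u^p$ and the inequalities of Jensen and Minkowski:
$$\|Z_r-Z_{r-1}\|_p^p\le4\sum_u\|X_u\|_p^p\le4\sum_u\Big(\sum_{j\in u\cap S_1}\zeta_j\Big)^p,\qquad\zeta_j=\frac{R_j}{k}\,e^{\theta r\|v-y_j\|^2/p}.$$

Next fix the second row and average over the order. Each $\zeta_j$ depends only on the client at $j$. A given client lies in $u$ with probability $f_u=|u\cap S_1|/k\le2^{-r}/\kappa$. Conditionally on this, every other client lies in $u$ with probability at most $f_u$. Write $x^p=x\cdot x^{p-1}$, and use the subadditivity and concavity of $x^{p-1}$, to get
$$\mathbb E_{\rm order}\Big(\sum_{j\in u\cap S_1}\zeta_j\Big)^p\le f_u\sum_{j\in S_1}\zeta_j^p+f_u^p\Big(\sum_{j\in S_1}\zeta_j\Big)^p.$$
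Since $\sum_uf_u=1$, it follows that
$$\mathbb E_{\rm order}\|Z_r-Z_{r-1}\|_p\le4\Big(\sum_j\zeta_j^p\Big)^{1/p}+4\Big(\frac{2^{-r}}\kappa\Big)^{\frac{p-1}p}\sum_j\zeta_j.$$

Finally, average over the second row. We have $\mathbb E_{\mathbb Q}\sum_j\zeta_j\le e^{4\theta r/p}$. By (2) and $r\le\log_2B$,
$$\mathbb E_{\mathbb Q}\sum_j\zeta_j^p\le k^{1-p}e^{4\theta\log_2B}\le\kappa^{1-p}e^{-p\gamma\log_2B}\le\kappa^{1-p}e^{-p\gamma r}.$$
Each summand in (4) is thus at most $8\kappa^{-1/2}e^{-\gamma r}$, which proves (3).

**Step 4: Conclusion.** By (3) and Markov's inequality, $\ln\|L^a\|_p$ and $\ln\|L^b\|_p$ are $O(\ln(1/\delta))$ outside a set of side information of probability $2\delta$.

Split the Gaussian mechanism into two independent ones, with squared parameters at most $\Delta^2H/\sigma^2$ and $O(\ln(1/\delta))/\sigma^2$. Take $\alpha=1+(p-1)\sigma/(2\sigma_1)$, which Lemma 2 permits.

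By Lemma 2 and (F1), the second Gaussian mechanism and the third row together have $D_\alpha=O(\ln(1/\delta)/\sigma)$. By (F2), they are $(O(\ln(1/\delta)/\sigma),\delta)$-DP. Compose this with the first Gaussian mechanism. The additive errors total at most $7\delta$, and replacing $\delta$ by $\delta/7$ completes the proof. ∎

## C Proofs of Theorem 2 and Corollary 1

Let the target be client $0$, and let $J\ge1$ be its position. Given $U_0$, the expected number of other uploads in $(0,U_0]$ is at most $MU_0+1$. Hence $\mathbb EJ\le M+2$. Linear losses produce the constant updates used below.

**Theorem 2(a).** Let all other clients send $-1$, and let the target send $a=1$ or $b=0$. After adding $|u|$ to each $Y_u$, the nodes containing $J$ have mean $2$ or $1$, respectively. All other nodes have mean $0$.

Let $w$ be the smallest node containing $[1,4M]$. Its subtree has $m$ levels, and $\Pr(J\in w)\ge2/3$ by Markov's inequality. Put $x=\sigma\sqrt m/2$. Let $E$ be the event that the values along some path from $w$ to a leaf sum to at least $2m+x$.

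Under $a$, the target's own path gives $\Pr(E)\ge\frac23\Pr(\mathcal N(0,1)\ge\frac12)>0.2$.

Under $b$, condition on $J$. At most $2^{m-j}$ paths share exactly $j$ nodes with the target's path, and each has sum $\mathcal N(j,\sigma^2m)$. Put $\vartheta=\sigma_c^2/\sigma^2\ge1$. Such a sum reaches $2m+x$ with probability at most $2^{-\vartheta(2m-j+x)^2/(4m)}$. For $0\le j\le m$,
$$\vartheta(2m-j+x)^2\ge4m(m-j)+2xm+(\vartheta-1)m^2.$$
A union bound gives $\Pr(E)\le(m+1)2^{-x/2-(\vartheta-1)m/4}$. Applying Definition 1 to $E$ proves the claim. ∎

**Theorem 2(b).** Let all other clients send $0$, and let the target send $1$ or $0$. At least $H-\log_2r$ nodes contain $[1,rM]$. In the second case these nodes are pure noise. In the first they all have mean $1$ unless $J>rM$, which has probability at most $3/r$. Apply the optimal Gaussian test to their sum. ∎

**Corollary 1.** Theorem 2(b) with $r=H$ gives the lower bound. For the upper bound, fix $\eta>0$ and take $\sigma=(1+\eta)\sqrt H/\mu_*$. By continuity, there are $\varepsilon'\in(0,\varepsilon)$ and $\delta'\in(0,\frac12]$ with $\delta_G(\varepsilon';\mu_*/(1+\eta))+\delta'\le\delta$. Apply Theorem 1 with these values. Its remainder $C\ln(1/\delta')/\sigma$ tends to zero. ∎

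## D Proofs of Theorem 3 and Corollary 2

The proof of Theorem 1 discards rare events, which a Rényi bound does not allow. Here we instead hide the exchanged client in a second, smaller crowd and use induction.

Put $\lambda=2\alpha/\sigma^2\le1/288$ and $s=|S|$. Call a node *low* if its size is at most $s/6$, and *high* otherwise. Let $m=m(s)$ be the number of high levels. We prove by induction on $s$ that, for all choices of vectors in the unit ball,
$$D_\alpha(P_a\|P_b)\le\Big(\frac{\alpha\|a-b\|^2}{2\sigma^2}+288\lambda^2\Big)m+19\lambda. \tag{5}$$
Theorem 3 follows because $m\le\log_2(N/n)+4$ when $s\ge n$. Note that the right side of (5) is at most $2\lambda m+19\lambda$.

If there are no low nodes, reveal the arrangement and use (F1). Otherwise, group the maximal low nodes greedily into two families that split $S$ into parts of size at least $s/3$. Reveal the target's part $S_1$, call the other part $S_2$, and put $k=|S_1|$. Since $m(|S_2|)\le m+2$, every crowd experiment on $S_2$ has, by induction, divergence at most
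$$\rho_2=2\lambda m+23\lambda.$$

**Step 1: One exchange.** Choose a client uniformly from those in $S_2$. Reveal the arrangement $(y_j)_{j\in S_1}$ obtained by putting this client in the target's place, and subtract its sums from the output. The target's position $J$ is uniform on $S_1$. Given $J=j$, the client $y_j$ and the remaining clients are arranged uniformly on $S_2$.

Let $Z$ consist of the low nodes meeting $S_1$, and let $V$ consist of all other nodes. Given $J=j$, they are independent:

- $Z$ is Gaussian, with mean $v-y_j$ on the nodes containing $j$ and $0$ elsewhere.
- $V$ is a crowd experiment on $S_2$ with target vector $y_j$, padded with pure noise, and shifted by $v-y_j$ on the high nodes containing $j$. Call its density $f_{v,j}$.

Define
$$f_v=\frac1k\sum_jf_{v,j},\qquad q_j^v=\frac{f_{v,j}}{kf_v},\qquad\chi_v=k\sum_j(q_j^v)^2.$$

**Step 2: The low nodes.** Given $V$, the law of $Z$ is a Gaussian mixture with weights $q^v$. Let $o(j,j')$ count the low nodes containing both $j$ and $j'$. For uniform $j'\in S_1$ and $i\ge1$,
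$$\Pr(o(j,j')\ge i)\le(s/6)2^{1-i}/k\le2^{-i}.$$
Hence $\mathbb Ee^{o/2}\le\sum_{i\ge0}2^{-i}e^{i/2}<e^2$. By Cauchy–Schwarz, the function $L_4$ of this mixture satisfies
$$\|L_4\|_2^2\le\sum_{j,j'}q_j^vq_{j'}^v\,e^{o(j,j')/4}\le e\chi_v.$$
Lemma 2, with $p=2$ and $\sigma_1=4$, bounds the conditional divergence of $Z$ by $8\lambda(2+\ln(\chi_a\chi_b))$. The divergence $D$ of $(V,Z)$ therefore satisfies
$$e^{(\alpha-1)D}\le e^{16\lambda(\alpha-1)}\int f_a^\alpha f_b^{1-\alpha}(\chi_a\chi_b)^{8\lambda(\alpha-1)}.$$

Put $\eta=32\lambda(\alpha-1)/\alpha\le1/9$ and $\alpha'=(\alpha-\eta)/(1-2\eta)$. Hölder's inequality bounds the integral by
$$\Big(\underbrace{\int f_a^{\alpha'}f_b^{1-\alpha'}}_{T_1}\Big)^{1-2\eta}\Big(\underbrace{\int f_a\chi_a^{\alpha/4}}_{T_2}\Big)^{\eta}\Big(\underbrace{\int f_b\chi_b^{\alpha/4}}_{T_3}\Big)^{\eta}.$$

**Step 3: The three integrals.** The densities $f_a,f_b$ are Gaussian mixtures with equal weights. Corresponding means differ by $a-b$ on $m$ nodes. By (F1) and (F3),
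$$(1-2\eta)\ln T_1\le\frac{(\alpha-\eta)(\alpha-1+\eta)}{1-2\eta}\cdot\frac{\|a-b\|^2m}{2\sigma^2}\le(\alpha-1)(1+5\eta)\frac{\alpha\|a-b\|^2m}{2\sigma^2}.$$

Since $\alpha\ge4$, two applications of Jensen's inequality give
$$\int f_v\chi_v^{\alpha/4}\le\max_{j,j'}\int f_{v,j}^{\alpha/2}f_{v,j'}^{1-\alpha/2}.$$
Let $\tilde f$ be the density with target vector $y_{j'}$ on $S_2$ but with the shift belonging to $j$. Then $D_\alpha(f_{v,j}\|\tilde f)\le\rho_2$. The shifts for $j$ and $j'$ differ by squared norm at most $8m$, so $D_{\alpha-1}(\tilde f\|f_{v,j'})\le2\lambda m$. By Cauchy–Schwarz,
$$\int f_{v,j}^{\alpha/2}f_{v,j'}^{1-\alpha/2}\le\Big(\int f_{v,j}^\alpha\tilde f^{1-\alpha}\Big)^{1/2}\Big(\int\tilde f^{\alpha-1}f_{v,j'}^{2-\alpha}\Big)^{1/2}.$$
Thus $\ln T_2$ and $\ln T_3$ are each at most $\frac12(\alpha-1)(\rho_2+2\lambda m)$.

Combining these bounds and using $\alpha\|a-b\|^2/(2\sigma^2)\le\lambda$, we obtain
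$$D\le\frac{\alpha\|a-b\|^2m}{2\sigma^2}+9\eta\lambda m+(16+23\eta)\lambda.$$
As $\eta\le32\lambda\le1/9$, this and (F3) prove (5). ∎

**Corollary 2.** Take $\alpha=1+2\ln(2/\delta)/\varepsilon\ge4$, and suppose
$$\sigma^2\ge\frac\alpha\varepsilon\Big(\Delta^2\log_2\frac Nn+2400\Big).$$
Then $\alpha\le\sigma^2/576$ and $(\alpha/\sigma^2)(\log_2(N/n)+4)\le1$. Theorem 3 gives $D_\alpha\le\varepsilon/2$, so the crowd experiment is $(\varepsilon,\delta/2)$-DP by (F2). Taking $n=N$ proves the claim for uniform shuffling.

For FedBuff, choose $A=O(\sqrt{\ln(1/\delta)})$ with $\delta_A\le\delta/4$, and take $n$ from Lemma 1. Then $\log_2(N/n)=H+O(\ln\ln(1/\delta))$.

If $n\ge4\ln(8/\delta)$, the exceptional event in Lemma 1 has probability at most $\delta/2$, and the claim follows. Otherwise $M=O(\ln^{3/2}(1/\delta))$, so $h+1\le H+O(\ln\ln(1/\delta))$. The claim then follows from (1), (F1) and (F2) with the same $\alpha$. ∎
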